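\documentclass[english]{article}

\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\En}{\mathcal{E}}

\title{Why Adam Has Sharper Tails: A Short Proof by One Capped Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jin, Liang and Zou showed that, for smooth objectives and noise of bounded variance, the average squared gradient norm over $T$ steps of Adam is $\mathcal O(\log^6(1/\delta)/\sqrt{\delta T})$ with probability $1-\delta$, whereas stochastic gradient descent (SGD) must pay a factor $\delta^{-1}$. We give a self-contained proof of their theorem in about two pages. It rests on a one-step inequality for a single capped potential, and its only probabilistic tools are conditioning and the inequalities of Jensen and Markov. The conclusion is also stronger. The average squared gradient norm has second moment $\mathcal O(1/T)$, so the rate is $\mathcal O(1/\sqrt{\delta T})$ with no logarithmic factor, for every step-size constant.
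\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Adam \citep{kingma} divides each coordinate of its update by a running root mean square of the stochastic gradients. One very large sample therefore cannot throw its iterate far, as it can for stochastic gradient descent (SGD). \citet{jlz} turned this difference into a theorem. Under smoothness and bounded variance, a stationarity guarantee at confidence $1-\delta$ costs Adam a factor $\delta^{-1/2}$ and costs SGD a factor $\delta^{-1}$, up to logarithms.

The lower bound for SGD is a short computation, and the difficulty lies in the upper bound for Adam. We know of two proofs. (i) The original proof stops the trajectory when the objective reaches a given level. It bounds moments of every order of three martingales and a residual, using the Burkholder--Davis--Gundy (BDG) inequality and a logarithmic bound on the sum of squared steps, and then sums these moments in a power series. (ii) The proof of \citet{jcc}, which covers more general assumptions, uses Freedman's inequality for the martingales. It keeps the stopping time, the logarithmic bound and a comparison of sums with their compensators, and its descent inequality has three centered terms and seven residuals. Both proofs first add up the errors over time and then control each sum. This suggests a question:
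\begin{quote}
{\em Can the tail bound for Adam be read off from one inequality about a single step?}
\end{quote}
We show that it can, and that the logarithmic factors then disappear.

\begin{table}[t]
\centering
\caption{\em Bounds on $\frac1T\sum_t\|\nabla f(\x_t)\|^2$ for Adam at confidence $1-\delta$, under smoothness and bounded variance.}
\label{tab}
\smallskip
\begin{tabular}{p{0.19\linewidth}|p{0.42\linewidth}|p{0.27\linewidth}}
Paper & Tools & Result\\
\hline
\citet{jlz} & Stopping, logarithmic bound, compensator comparison, BDG at all orders & $\mathcal O\big(\log^6(1/\delta)/\sqrt{\delta T}\big)$\\
\hline
\citet{jcc} & Stopping, logarithmic bound, compensator comparison, Freedman & $\widetilde{\mathcal O}\big(d/\sqrt{\delta T}+d^2/T\big)$\\
\hline
This paper & One-step inequality, Markov & $\mathcal O\big(\sqrt d/\sqrt{\delta T}\big)$
\end{tabular}

\smallskip
\parbox{0.95\linewidth}{\small The first row treats the dimension $d$ as a constant. The step size is $\eta/\sqrt T$, with $\eta$ of order $1/d$ in the second row and $\eta=1/\sqrt d$ in the third.}
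\end{table}

\subsection{Main Contributions}

(1) {\bf A Short Proof.} We prove the main theorem of \citet{jlz} for the same algorithm and under the same assumptions, with arbitrary momentum $\beta_1\in[0,1)$ and a step size that does not depend on $\delta$. Section~\ref{sec:proof} contains the entire argument. It needs no martingale concentration inequality, no stopped process and no logarithmic bound on the sum of squared steps.

(2) {\bf A Bound without Logarithms.} The proof shows that
\[
\E\Bigg[\bigg(\frac1T\sum_{t=1}^T\|\nabla f(\x_t)\|^2\bigg)^{2}\Bigg]=\mathcal O\Big(\frac1T\Big).
\]
The factor $\delta^{-1/2}$ is then Markov's inequality for a second moment. To our knowledge, this estimate and the resulting logarithm-free tail bound are new. No smallness condition on the step-size constant is required.

(3) {\bf The Capped Potential.} We exponentiate the square root of the objective gap plus the accumulated descent, after capping this square root at a small multiple of $\sqrt T$. Below the cap, the descent absorbs all errors up to $\mathcal O(1/T)$ per step. At the cap, the potential cannot grow. Little is lost by capping, because Adam travels a distance of at most $\mathcal O(T)$.

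\subsection{Related Work}

\textbf{Convergence Guarantees for Adam.} \citet{defossez} gave a simple analysis in expectation for bounded stochastic gradients, and \citet{wang} bounded the expected gradient norm under bounded variance. High-probability bounds for light-tailed noise were proved by \citet{li} and \citet{hong}. The works closest to ours are \citet{jlz} and \citet{jcc}, compared in Table~\ref{tab}. \citet{jzb} determined the rates in expectation for noise with a finite moment of order $p\in(1,2]$, using a chord inequality together with a stopped descent argument. The last two papers treat generalized smoothness and infinite variance, respectively, which we do not address.

\textbf{Lower Bounds on the Confidence Dependence.} The lower bound for SGD in Section~\ref{sec:sgd} and its hard instance are due to \citet{jlz}. \citet{chezhegov} showed that Adam-type methods without clipping can require a polynomial dependence on $1/\delta$. \citet{jcc} showed that the power $\delta^{-1/2}$ is necessary in the present setting.

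\textbf{Techniques from Earlier Work.} Comparing an adaptive step size with a predictable one, and removing the weights through the largest denominator, are standard devices \citep{zaheer,ward,defossez}. The shifted iterate in Step~2 comes from the analysis of heavy-ball methods \citep{ghadimi,liugao}. \citet{jlz} use all three, as well as the boundedness of Adam's steps and the comparison \eqref{eq:floor}. Obtaining an exponential moment from a drift condition and bounded increments is the method of \citet{hajek}; see \citet{liunguyen} for exponential supermartingales in stochastic optimization. Our cap is a form of localization, and takes the place of the stopping times in \citet{li} and \citet{jlz}. \citet{jcc} use a deterministic polynomial bound on the trajectory to handle rare events in an expectation, and Step~4 uses such a bound to remove the cap. What we add is the reduction of all errors to one quantity (Lemma~\ref{lem:step}), the capped potential (Lemma~\ref{lem:drift}), and the conditioning argument that avoids logarithms (Step~5).

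\section{Preliminaries}

We minimize a differentiable function $f:\R^d\to\R$, starting from a deterministic point $\x_1$. At time $t$ an oracle returns a stochastic gradient $g_t$ at the current iterate $\x_t$. The sequence $(g_t)$ is adapted to a filtration $(\F_t)_{t\ge0}$, and we write $\E_t[\cdot]:=\E[\,\cdot\mid\F_t]$.

\subsection{Adaptive Moment Estimation (Adam)}

Algorithm~\ref{alg} is the version of Adam studied by \citet{jlz}. The product $\odot$, square roots and inverses act on each coordinate, and a second subscript selects a coordinate. The formula for $\gamma_t$ also defines $\gamma_0$. Both $\x_t$ and $\gamma_{t-1}$ are $\F_{t-1}$-measurable.

\begin{algorithm}[ht]
\caption{Adam}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\x_1\in\R^d$, horizon $T$, $\gamma>0$, $\beta_1,\beta_2\in[0,1)$, $v>0$, $\epsilon\ge0$.
\STATE $m_0\gets\mathbf 0$, \ $v_0\gets v\mathbf 1$.
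\FOR{$t=1,\dots,T$}
\STATE Query the oracle at $\x_t$ to obtain $g_t$.
\STATE $m_t\gets\beta_1m_{t-1}+(1-\beta_1)g_t$, \quad $v_t\gets\beta_2v_{t-1}+(1-\beta_2)\,g_t\odot g_t$.
\STATE $\gamma_t\gets\gamma(\sqrt{v_t}+\epsilon)^{-1}$, \quad $\x_{t+1}\gets\x_t-\gamma_t\odot m_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Technical Assumptions}

\begin{assumption}[Finite lower bound]\label{a1}
$f^*:=\inf_{\x}f(\x)>-\infty$.
\end{assumption}

\begin{assumption}[$L$-smoothness]\label{a2}
For some $L>0$ and all $\x,\y\in\R^d$, $\|\nabla f(\x)-\nabla f(\y)\|\le L\|\x-\y\|$.
\end{assumption}

\begin{assumption}[Bounded variance]\label{a3}
For every $t\ge1$, $\E_{t-1}[g_t]=\nabla f(\x_t)$ and $\E_{t-1}\|g_t-\nabla f(\x_t)\|^2\le C$.
\end{assumption}

The first two assumptions give the familiar inequalities
\begin{equation}\label{eq:smooth}
f(\y-w)\le f(\y)-\langle\nabla f(\y),w\rangle+\tfrac L2\|w\|^2,
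\qquad
\|\nabla f(\y)\|^2\le 2L\big(f(\y)-f^*\big).
\end{equation}
The second follows from the first on taking $w=\nabla f(\y)/L$.

{\bf Parameters.} We fix an arbitrary $\rho>0$ and run Adam with
\begin{equation}\label{eq:params}
T\ge2,\qquad \beta_1\in[0,1),\qquad \beta_2=1-\frac1T,\qquad \gamma=\frac{\eta}{\sqrt T},\qquad 0<\eta\le\frac{\rho}{\sqrt d}.
\end{equation}
Since $\rho$ is arbitrary, every $\eta>0$ is allowed. The role of $\rho$ is to record how the bounds depend on $\eta$ and $d$.

{\bf Asymptotic notation.} A \emph{constant} is a positive number that depends only on $L$, $C$, $f(\x_1)-f^*$, $\beta_1$, $v$, $\epsilon$ and $\rho$. In particular it does not depend on $t$, $T$, $\delta$, $\eta$ or $d$. We write $A\lesssim B$ if $A\le KB$ almost surely for some constant $K$. The notation $\widetilde{\mathcal O}$ hides powers of $\log(1/\delta)$.

\section{Main Results}

We first describe the idea informally. We then state the bounds for Adam and recall the comparison with SGD.

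\subsection{How Second-Moment Normalization Enters the Proof}

Take $\beta_1=0$ for this discussion. Normalization gives the step $\gamma_t\odot g_t$ two properties. It is bounded, however large $g_t$ is. It also agrees to second order with $\gamma_{t-1}\odot g_t$, an SGD step whose step sizes are predictable and at most of order $T^{-1/2}$.

By \eqref{eq:smooth}, the function $\sqrt{1+f-f^*}$ is Lipschitz. Along the trajectory it therefore has bounded jumps, and the noise contributes $\mathcal O(1/T)$ to the mean and the variance of each jump. After $T$ steps such a process should have an exponential tail, just as a binomial variable with parameters $T$ and $1/T$ does. For SGD the jumps are unbounded and this reasoning fails.

The one obstacle is that the second-order error also contains the true gradient. Relative to the descent, this part has size $\|\nabla f(\x_t)\|/\sqrt T$, so it is absorbed only while the gradient is below a small multiple of $\sqrt T$. We cap the potential at that level. The quantities we want to bound never exceed a fixed power of $T$, so a fixed power of the capped value still dominates them.

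\subsection{Convergence Rate of Adam}

The first result bounds the adaptive gradient energy.

\begin{prop}\label{prop:energy}
Let Assumptions~\ref{a1}--\ref{a3} hold and run Algorithm~\ref{alg} with the parameters \eqref{eq:params}. There is a constant $K$ such that, for each $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sum_{t=1}^T\sum_{i=1}^d\gamma_{t,i}\big(\nabla f(\x_t)\big)_i^2\le K\log^5\frac e\delta .
\]
\end{prop}

The exponent is $6$ in \citet[Proposition~1]{jlz} and $4$ in the analogous bound of \citet[Lemma~5.3]{jcc}. Its value has no effect on our main result.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{a1}--\ref{a3} hold and run Algorithm~\ref{alg} with the parameters \eqref{eq:params}. There is a constant $K$ such that
\begin{equation}\label{eq:moment}
\E\Bigg[\bigg(\frac1T\sum_{t=1}^T\|\nabla f(\x_t)\|^2\bigg)^{2}\Bigg]\le\frac{K^2}{\eta^2T}.
\end{equation}
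Consequently, for each $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:tail}
\frac1T\sum_{t=1}^T\|\nabla f(\x_t)\|^2\le\frac{K}{\eta\sqrt{\delta T}}.
\end{equation}
\end{thm}

{\bf Comparison with the original theorem.} Theorem~1 of \citet{jlz}, stated formally as their Theorem~3, is \eqref{eq:tail} with a different constant and an extra factor of order $\log^6(e/\delta)$. It assumes $T\ge10$, $\epsilon>0$ and several upper bounds on $\eta$, which imply $\eta\le\sqrt v/(8d)$. The single choice $\rho=\sqrt v/8$ therefore covers all of their step sizes.

We have not optimized $K$. The proof bounds it by a polynomial in $L$, $C$, $f(\x_1)-f^*$, $(1-\beta_1)^{-1}$, $v$, $v^{-1}$, $\epsilon$ and $\rho$. The dependence on $\delta$ and $T$ in \eqref{eq:tail} cannot be improved in general. For $\beta_1=0$, fixed $\eta\le1$, small $\delta$ and large $T$, \citet[Proposition~4.1]{jcc} give one-dimensional instances on which the average is $\Omega(1/\sqrt{\delta T})$ with probability $\Omega(\delta)$.

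\subsection{Advantage of Adam over SGD}\label{sec:sgd}

For completeness we restate the other half of the separation. Appendix~\ref{app} gives the original argument in condensed form.

\begin{thm}[\citealp{jlz}]\label{thm:sgd}
Let $f(x)=x^2/2$ on $\R$. Fix $x_1\in\R$, $\gamma>0$, $T\ge2$ and $0<\delta\le1/64$, and put $R:=\gamma^2\sum_{r=0}^{\lceil T/2\rceil-1}(1-\gamma)^{2r}$. There is an oracle satisfying Assumption~\ref{a3} with $C=1$ for which the iterates $x_{t+1}=x_t-\gamma g_t$ obey
\[
\mathbb P\bigg(\frac1T\sum_{t=1}^T|f'(x_t)|^2\ge\frac{R}{16\,\delta}\bigg)\ge2\delta .
\]
\end{thm}

For any $\gamma$ and $T$, the threshold exceeds $1/(512\,\delta\sqrt T\log(1/\delta))$ once $\log(1/\delta)>1/(32R\sqrt T)$, which gives the form stated by \citet{jlz}. If $\gamma=\eta/\sqrt T$ lies in $[1/T,1]$, summing the geometric series gives $R\ge\gamma(1-e^{-1})/2\ge\gamma/4$. The threshold for SGD is then at least $\eta/(64\,\delta\sqrt T)$, while Adam satisfies \eqref{eq:tail} on the same instance.

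\section{Proof of Proposition~\ref{prop:energy} and Theorem~\ref{thm:main}}\label{sec:proof}

Write $G_t:=\nabla f(\x_t)$ and $u_t:=\gamma_t\odot m_t$, so that $\x_{t+1}=\x_t-u_t$ and $u_0=\mathbf 0$. Since $\beta_2^T\ge1/4$, for $0\le k\le t\le T$ we have
\begin{equation}\label{eq:floor}
v_{t,i}\ge\beta_2^{t-k}v_{k,i}\ge\frac{v_{k,i}}4,
\qquad\text{and hence}\qquad
\gamma_{t,i}\le2\gamma_{k,i},\qquad \gamma_{t,i}\le\frac{2\eta}{\sqrt{vT}}.
\end{equation}

\medskip
\noindent\textbf{Step 1 (Comparing Adam with an SGD Step).}
Define
\[
w_t:=\frac{u_t-\beta_1u_{t-1}}{1-\beta_1},\qquad
a_t:=\gamma_{t-1}\odot g_t,\qquad
s_t:=\frac1T+\frac{\|a_t\|^2}{\eta}.
\]
Here $w_t$ is Adam's step with the momentum removed, and $a_t$ is an SGD step with predictable step sizes. The quantity $s_t$ measures the error in replacing one by the other.

\begin{lem}\label{lem:step}
For $1\le t\le T$, we have $\|u_t\|+\|w_t\|\lesssim1$ and $\|w_t-a_t\|+\|w_t\|^2\lesssim s_t$.
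\end{lem}

\begin{proof}
For $1\le k\le t$, \eqref{eq:floor} gives $g_{k,i}^2\le Tv_{k,i}\le4Tv_{t,i}$. Thus $|m_{t,i}|\le\max_{k\le t}|g_{k,i}|\le2\sqrt{Tv_{t,i}}$, and so $|u_{t,i}|\le2\eta$. The first claim follows because $\eta\sqrt d\le\rho$.

The recursion for $m_t$ gives
\[
(1-\beta_1)(w_{t,i}-a_{t,i})=u_{t,i}-\gamma_{t-1,i}m_{t,i}=\Big(1-\frac{\gamma_{t-1,i}}{\gamma_{t,i}}\Big)u_{t,i},
\]
and the recursion for $v_t$ gives
\begin{align*}
\Big|1-\frac{\gamma_{t-1,i}}{\gamma_{t,i}}\Big|
=\frac{|\sqrt{v_{t,i}}-\sqrt{v_{t-1,i}}|}{\sqrt{v_{t-1,i}}+\epsilon}
\le\frac{|v_{t,i}-v_{t-1,i}|}{v_{t-1,i}}
&\le\frac1T+\frac{g_{t,i}^2}{Tv_{t-1,i}}\\
&=\frac1T+\Big(1+\frac{\epsilon}{\sqrt{v_{t-1,i}}}\Big)^2\frac{a_{t,i}^2}{\eta^2}.
\end{align*}
As $|u_{t,i}|\le2\eta$ and $v_{t-1,i}\ge v/4$, we get $|w_{t,i}-a_{t,i}|\lesssim\eta/T+a_{t,i}^2/\eta$. Therefore $\|w_t-a_t\|\lesssim\eta\sqrt d/T+\|a_t\|^2/\eta\lesssim s_t$. Finally, $\|w_t\|^2\le\|a_t\|^2+2\langle w_t,w_t-a_t\rangle\lesssim s_t$, because $\|w_t\|\lesssim1$.
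\end{proof}

\medskip
\noindent\textbf{Step 2 (Descent Inequality).}
With $\kappa:=\beta_1/(1-\beta_1)$, define for $1\le t\le T+1$
\[
\y_t:=\x_t-\kappa u_{t-1},\qquad H_t:=f(\y_t)-f^*+\|u_{t-1}\|^2 .
\]

\begin{lem}\label{lem:descent}
We have $\|G_t\|^2\lesssim H_t$. Moreover, there is a constant $K_0$ such that, for $1\le t\le T$,
\[
H_{t+1}\le H_t-\langle G_t,w_t\rangle+K_0\|w_t\|^2 .
\]
\end{lem}

\begin{proof}
Smoothness gives $\|G_t-\nabla f(\y_t)\|\le L\kappa\|u_{t-1}\|$, so the first claim follows from \eqref{eq:smooth}. By the definition of $w_t$, we have $\y_{t+1}=\y_t-w_t$ and $u_t=\beta_1u_{t-1}+(1-\beta_1)w_t$. Hence, by \eqref{eq:smooth} and the convexity of $\|\cdot\|^2$,
\begin{align*}
f(\y_{t+1})&\le f(\y_t)-\langle G_t,w_t\rangle+L\kappa\|u_{t-1}\|\|w_t\|+\tfrac L2\|w_t\|^2,\\
\|u_t\|^2&\le\beta_1\|u_{t-1}\|^2+(1-\beta_1)\|w_t\|^2 .
\end{align*}
Add the two lines and use $L\kappa\|u_{t-1}\|\|w_t\|\le(1-\beta_1)\|u_{t-1}\|^2+\frac{L^2\kappa^2}{4(1-\beta_1)}\|w_t\|^2$.
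\end{proof}

\medskip
\noindent\textbf{Step 3 (The Capped Potential).}
Let $D_t:=\sum_{i=1}^d\gamma_{t-1,i}G_{t,i}^2$ and $\En_t:=\sum_{k=1}^tD_k$, with $\En_0=0$. For $\lambda\in(0,1]$ and $1\le t\le T+1$, define the $\F_{t-1}$-measurable variables
\[
\Psi_t:=\sqrt{1+H_t+\tfrac12\En_{t-1}},\qquad
V_t:=\exp\Big(\lambda\min\big\{\Psi_t,\ \lambda\sqrt T\big\}\Big).
\]

\begin{lem}\label{lem:drift}
There is a constant $\lambda\in(0,1]$ such that $V_1\le e$ and, for $1\le t\le T$,
\[
V_{t+1}\le eV_t,\qquad \E_{t-1}[V_{t+1}]\le\Big(1+\frac1T\Big)V_t .
\]
\end{lem}

\begin{proof}
On the $\F_{t-1}$-measurable event $\{\Psi_t\ge\lambda\sqrt T\}$ we have $V_{t+1}\le V_t$, and both displayed bounds hold. We therefore work on the event $\{\Psi_t<\lambda\sqrt T\}$. None of the implied constants in this proof depends on $\lambda$.

The inequality $(\Psi_{t+1}-\Psi_t)^2\ge0$ and Lemma~\ref{lem:descent} give
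\[
\Psi_{t+1}-\Psi_t\le\frac{\Psi_{t+1}^2-\Psi_t^2}{2\Psi_t}\le Z_t:=\frac{\frac12D_t-\langle G_t,w_t\rangle+K_0\|w_t\|^2}{2\Psi_t},
\]
so $V_{t+1}\le V_te^{\lambda Z_t}$. We have $1\le\Psi_t\le\sqrt T$, $\|w_t\|\lesssim1$ and $\|G_t\|\lesssim\Psi_t$. By \eqref{eq:floor}, the last bound implies $D_t\lesssim\Psi_t^2/\sqrt T$. Consequently,
\begin{equation}\label{eq:square}
Z_t^2\lesssim\frac{D_t^2}{\Psi_t^2}+\|w_t\|^2\lesssim\frac{D_t}{\sqrt T}+\|w_t\|^2\lesssim1 .
\end{equation}
Unbiasedness gives $\E_{t-1}\langle G_t,a_t\rangle=D_t$, and therefore
\begin{equation}\label{eq:mean}
\E_{t-1}[Z_t]+\frac{D_t}{4\Psi_t}\lesssim\E_{t-1}\big[\|w_t-a_t\|+\|w_t\|^2\big].
\end{equation}
By Lemma~\ref{lem:step}, the variance bound and \eqref{eq:floor},
\begin{equation}\label{eq:error}
\begin{aligned}
\E_{t-1}\big[\|w_t-a_t\|+\|w_t\|^2\big]\lesssim\E_{t-1}[s_t]
&\le\frac1T+\frac{D_t\max_i\gamma_{t-1,i}+C\max_i\gamma_{t-1,i}^2}{\eta}\\
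&\lesssim\frac{D_t}{\sqrt T}+\frac1T .
\end{aligned}
\end{equation}
Together, \eqref{eq:square}--\eqref{eq:error} yield a constant $K_1\ge1$, independent of $\lambda$, such that
\[
|Z_t|\le K_1,\qquad
\E_{t-1}\big[Z_t+Z_t^2\big]\le\Big(\frac{K_1}{\sqrt T}-\frac1{4\Psi_t}\Big)D_t+\frac{K_1}T .
\]
Now set $\lambda:=1/\max\{4K_1,\Psi_1\}$, where $\Psi_1=\sqrt{1+f(\x_1)-f^*}$. Then $V_1\le e$. Also $|\lambda Z_t|\le1$, so $V_{t+1}\le eV_t$. Since $\Psi_t<\lambda\sqrt T\le\sqrt T/(4K_1)$, the coefficient of $D_t$ above is negative. Using $e^z\le1+z+z^2$ for $|z|\le1$, and $\lambda^2\le\lambda$, we conclude that
\[
\E_{t-1}\big[e^{\lambda Z_t}\big]\le1+\lambda\,\E_{t-1}\big[Z_t+Z_t^2\big]\le1+\frac{\lambda K_1}T\le1+\frac1T. \qedhere
\]
\end{proof}

Fix this $\lambda$. Iterating Lemma~\ref{lem:drift} and using $(1+1/T)^T\le e$, we obtain
\begin{equation}\label{eq:iterate}
\E[V_t]\le e^2\quad(1\le t\le T+1),\qquad
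\E_t[V_{T+1}]\le eV_{t+1}\le e^2V_t\quad(1\le t\le T).
\end{equation}

\medskip
\noindent\textbf{Step 4 (Removing the Cap; Proof of Proposition~\ref{prop:energy}).}
Let $1\le t\le T+1$. The steps are bounded, so $\|G_t\|\le\|G_1\|+L\sum_{k<t}\|u_k\|\lesssim T$. By \eqref{eq:floor}, it follows that $\En_T\lesssim T^{5/2}$. Combining these bounds with $\|G_t\|^2\lesssim H_t$ gives
\begin{equation}\label{eq:uncap}
1+\|G_t\|^2+\En_{t-1}\lesssim\min\big\{\Psi_t^2,T^{5/2}\big\}\le\min\big\{\Psi_t,\sqrt T\big\}^5\lesssim\log^5V_t\lesssim V_t^{1/4}.
\end{equation}
Here we used $\Psi_t\ge1$ and $\log V_t\ge\lambda^2\min\{\Psi_t,\sqrt T\}$.

By \eqref{eq:iterate} and Markov's inequality, $V_{T+1}\le e^2/\delta$ with probability at least $1-\delta$. On this event, \eqref{eq:floor} and \eqref{eq:uncap} give $\sum_{t,i}\gamma_{t,i}G_{t,i}^2\le2\En_T\lesssim\log^5(e/\delta)$. This proves Proposition~\ref{prop:energy}.\qed

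\medskip
\noindent\textbf{Step 5 (Removing the Weights; Proof of Theorem~\ref{thm:main}).}
For all $0\le k\le T$ and all $i$, we have $Tv_{k,i}\le Tv+\sum_{t=1}^T\|g_t\|^2$. Hence
\begin{equation}\label{eq:weights}
\bigg(\sum_{t=1}^T\|G_t\|^2\bigg)^2\le\En_T^2\,\max_{k,i}\gamma_{k,i}^{-2}\lesssim\frac1{\eta^2}\sum_{t=1}^T\En_T^2\big(1+\|g_t\|^2\big).
\end{equation}
Fix $1\le t\le T$. By \eqref{eq:uncap}, Jensen's inequality and \eqref{eq:iterate},
\[
\E_t\big[\En_T^2\big]\lesssim\E_t\big[V_{T+1}^{1/2}\big]\le eV_t^{1/2}.
\]
The right-hand side is determined before $g_t$ is drawn, so even a very large $g_t$ does not inflate this bound. Assumption~\ref{a3} and \eqref{eq:uncap} also give $\E_{t-1}[1+\|g_t\|^2]\le1+C+\|G_t\|^2\lesssim V_t^{1/2}$. Conditioning first on $\F_t$ and then on $\F_{t-1}$, we get
\[
\E\Big[\En_T^2\big(1+\|g_t\|^2\big)\Big]\lesssim\E\Big[V_t^{1/2}\big(1+\|g_t\|^2\big)\Big]\lesssim\E[V_t]\le e^2 .
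\]
Taking expectations in \eqref{eq:weights} now shows that $\E\big[(\sum_t\|G_t\|^2)^2\big]\lesssim T/\eta^2$, which is \eqref{eq:moment}. Markov's inequality applied to \eqref{eq:moment} gives \eqref{eq:tail}.\qed

\section{Conclusion}

Adam's $\delta^{-1/2}$ tail follows from two properties of its step: it is bounded, and it matches a predictably scaled SGD step to second order. One capped potential turns these properties into a second-moment bound for the average squared gradient norm. This recovers the theorem of \citet{jlz} and removes its logarithmic factor. Like the original proof, ours relies on the floor $v_{t,i}\ge v/4$, which comes from $v>0$ and $\beta_2=1-1/T$. We leave open whether a similar potential can shorten the analyses under generalized smoothness or infinite variance.

\begin{thebibliography}{99}

\bibitem[Chezhegov et~al.(2025)]{chezhegov}
S.~Chezhegov, Y.~Klyukin, A.~Semenov, A.~Beznosikov, A.~Gasnikov, S.~Horv\'ath, M.~Tak\'a\v{c}, and E.~Gorbunov (2025).
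Clipping improves Adam-Norm and AdaGrad-Norm when the noise is heavy-tailed.
In \emph{International Conference on Machine Learning}.

\bibitem[D\'efossez et~al.(2022)]{defossez}
A.~D\'efossez, L.~Bottou, F.~Bach, and N.~Usunier (2022).
A simple convergence proof of Adam and Adagrad.
\emph{Transactions on Machine Learning Research}.

\bibitem[Ghadimi et~al.(2015)]{ghadimi}
E.~Ghadimi, H.~R. Feyzmahdavian, and M.~Johansson (2015).
Global convergence of the heavy-ball method for convex optimization.
In \emph{European Control Conference}.

\bibitem[Hajek(1982)]{hajek}
B.~Hajek (1982).
Hitting-time and occupation-time bounds implied by drift analysis with applications.
\emph{Advances in Applied Probability}, 14(3):502--525.

\bibitem[Hong and Lin(2024)]{hong}
Y.~Hong and J.~Lin (2024).
On convergence of Adam for stochastic optimization under relaxed assumptions.
In \emph{Advances in Neural Information Processing Systems}.

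\bibitem[Jin et~al.(2026a)]{jlz}
R.~Jin, Y.~Liang, and S.~Zou (2026a).
Why Adam can beat SGD: Second-moment normalization yields sharper tails.
arXiv:2603.03099.

\bibitem[Jin et~al.(2026b)]{jcc}
R.~Jin, D.~Cheng, L.~Chen, J.~Luo, H.~Zhou, and Y.~Zhang (2026b).
Adam under generalized smoothness with second-moment-type stochastic gradients.
arXiv:2609.37787.

\bibitem[Jin et~al.(2026c)]{jzb}
R.~Jin, H.~Zhou, X.~Bai, and Z.~Wang (2026c).
The heavy tail behavior of Adam: Sharp rates and a phase transition at $p=6/5$.
arXiv:2612.33258.

\bibitem[Kingma and Ba(2015)]{kingma}
D.~P. Kingma and J.~Ba (2015).
Adam: A method for stochastic optimization.
In \emph{International Conference on Learning Representations}.

\bibitem[Li et~al.(2023)]{li}
H.~Li, A.~Rakhlin, and A.~Jadbabaie (2023).
Convergence of Adam under relaxed assumptions.
In \emph{Advances in Neural Information Processing Systems}.

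\bibitem[Liu et~al.(2020)]{liugao}
Y.~Liu, Y.~Gao, and W.~Yin (2020).
An improved analysis of stochastic gradient descent with momentum.
In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Liu et~al.(2023)]{liunguyen}
Z.~Liu, T.~D. Nguyen, T.~H. Nguyen, A.~Ene, and H.~L. Nguyen (2023).
High probability convergence of stochastic gradient methods.
In \emph{International Conference on Machine Learning}.

\bibitem[Wang et~al.(2023)]{wang}
B.~Wang, J.~Fu, H.~Zhang, N.~Zheng, and W.~Chen (2023).
Closing the gap between the upper bound and lower bound of Adam's iteration complexity.
In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Ward et~al.(2019)]{ward}
R.~Ward, X.~Wu, and L.~Bottou (2019).
AdaGrad stepsizes: Sharp convergence over nonconvex landscapes.
In \emph{International Conference on Machine Learning}.

\bibitem[Zaheer et~al.(2018)]{zaheer}
M.~Zaheer, S.~Reddi, D.~Sachan, S.~Kale, and S.~Kumar (2018).
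Adaptive methods for nonconvex optimization.
In \emph{Advances in Neural Information Processing Systems}.

\end{thebibliography}

\appendix
\section{Proof of the Lower Bound for SGD}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Following \citet{jlz}, put $A:=\sqrt{T/(16\delta)}$ and $g_t:=x_t+\xi_t$. The $\xi_t$ are independent, equal $A$ and $-A$ with probability $8\delta/T$ each, and vanish otherwise. They have mean $0$ and variance $1$.

Let $z\in\R^T$ be the trajectory $(x_1,\dots,x_T)$ in the absence of noise, and fix $1\le j\le\lfloor T/2\rfloor$. If $\xi_j=\pm A$ is the only nonzero term among $\xi_1,\dots,\xi_T$, then the trajectory is $z\mp Ah$, where $h_t=\gamma(1-\gamma)^{t-j-1}$ for $t>j$ and $h_t=0$ otherwise (with $0^0=1$). Since $T-j\ge\lceil T/2\rceil$, we have $\|h\|^2\ge R$. By the triangle inequality, one of the two signs gives $\|z\mp Ah\|\ge A\|h\|$, and for that sign
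\[
\frac1T\sum_{t=1}^T|f'(x_t)|^2\ge\frac{A^2R}{T}=\frac{R}{16\delta}.
\]
Choosing such a sign for each $j$ produces $\lfloor T/2\rfloor\ge T/3$ disjoint events. Each has probability
\[
\frac{8\delta}T\Big(1-\frac{16\delta}T\Big)^{T-1}\ge\frac{8\delta}T(1-16\delta)\ge\frac{6\delta}T ,
\]
so their union has probability at least $2\delta$.
\end{proof}

\end{document}
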